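# A Short Proof of a Corrected Internal Model Principle for Attacks on Discrete-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the internal model principle for the attacker, stated by Mustafa and Modares for discrete-time consensus networks. That statement is false in its printed generality. We replace it by a necessary and sufficient condition with a short time-domain proof. The agents are identical and marginally stable, the digraph has a spanning tree, the gains are synchronizing, and the attack is a finite sum of sinusoids plus a summable term. First, we show that every agent diverges if a weighted average of the attack is resonant, and that all agents stay bounded otherwise. For single-input agents and bounded attacks this recovers the printed stability claims. Next, we show that agents reachable from a persistently attacked agent deviate from consensus, apart from exceptional frequencies and amplitudes. Finally, the same argument shows that the adaptive compensator of Mustafa and Modares, with a small adaptation parameter, keeps the error bounded exactly when there is no resonance.

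**Index Terms:** Multi-agent systems, internal model principle, resonance, discrete-time systems.

## I. Introduction

In a distributed multi-agent system (DMAS), agents use relative state information to agree on a common trajectory. An attacker who corrupts one agent can therefore influence many others. The central result of the attack analysis of Mustafa and Modares [1, Theorem 3] is an internal model principle (IMP) for the attacker. Let $A$ be the agents' system matrix, let the attack signals obey $f_i(k+1)=Wf_i(k)$, and let $S$ be their weighted average over the root nodes. The attack is called *IMP-based* if every eigenvalue of $W$ is an eigenvalue of $A$. The theorem makes three claims:

- **(a)** An IMP-based attack with $S\not\equiv0$ makes the whole network unstable.
- **(b)** Every other attack leaves the states bounded.
- **(c)** In the latter case, agents reachable from an attacked agent deviate from the desired consensus.

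Two proofs of such statements are known to us. The first was given in continuous time by Moghadam and Modares [2, Theorem 2] and adapted in [1]. It passes to transfer functions, assumes that the Laplacian is diagonalizable, locates the poles by a determinant identity, and infers divergence from a repeated factor in a denominator. The second [2, Theorem 4], [3, Theorem 2] characterizes steady states through a partition of the Laplacian and ends with the same pole count. Neither checks whether the numerator cancels the repeated pole, which it can.

The role of pole directions was identified by Barkai, Mirkin and Zelazo [4]. Using coprime factorizations, they show that diffusive controllers cannot internally stabilize agents that share an unstable pole and direction. Their theorem gives the existence of a destabilizing input, whereas the question here is to classify a given input.

Each of (a)–(c) has a counterexample (Section V), so the printed theorem cannot be proved as it stands. We prove the following instead.

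- Theorem 1 decides stability for every bounded attack of the above kind. It therefore contains every true instance of (a) and (b) for such attacks. The proof averages the state equation and sums a geometric series. It needs no transforms, determinants or diagonalizability of the Laplacian.
- Theorem 2 proves (c) for persistent attacks, outside exceptional frequencies and amplitudes. Both kinds of exception occur.
- Theorem 3 treats the other principal claim of [1], its Theorem 5, which says that an adaptive compensator makes the error bounded and arbitrarily small. That claim is also false. For a small adaptation parameter, we obtain the exact condition for boundedness.

The tools are classical. Lemma 1 is the Markov–Doeblin contraction argument, and the series in (11) is the Green function of a Markov chain; see [5]. The splitting in Lemma 2 is standard in consensus theory [6], [7]. The resonance test is the Fredholm alternative, and the functional used in (9) is the directed-graph counterpart of the test vector $\mathbf 1\otimes v$ in [4]. The contribution is the corrected statements and their short derivation. No result of [1]–[4] is used.

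## II. Notations and Preliminaries

This section fixes the model and proves the two standard facts that are needed. Vectors may be complex, $\mathbf e_j$ is the $j$th unit vector, and $\Lambda_M$ is the set of eigenvalues of $M$. A matrix is *Schur* if its eigenvalues lie in the open unit disc.

### A. Graph Theory

Consider a digraph on $N\ge2$ nodes with adjacency matrix $\mathcal A=[a_{ij}]\ge0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Put $H=\operatorname{diag}(\sum_j a_{ij})$ and

$$\hat L=(I+H)^{-1}(H-\mathcal A),\qquad P=I-\hat L=(I+H)^{-1}(I+\mathcal A).$$

The matrix $P$ is row-stochastic with positive diagonal. Hence $(P^t)_{ij}>0$ exactly when $i$ is reachable from $j$ in at most $t$ steps. A *root* is a node from which all nodes are reachable.

**Assumption 1.** The graph has a root, or equivalently a spanning tree.

**Lemma 1.** $P^t\to\mathbf 1r^T$, where $r=[p_1,\dots,p_N]^T\ge0$, $r^T\mathbf 1=1$ and $r^T\hat L=0$. Moreover, $p_j>0$ if and only if $j$ is a root.

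*Proof.* If $j$ is a root, all entries in column $j$ of $P^N$ are at least some $\epsilon>0$. So $P^N$ multiplies the spread $\max_i y_i-\min_i y_i$ of a real vector by at most $1-\epsilon$. Since $P$ never raises the maximum or lowers the minimum, every column of $P^t$ tends to a constant vector, and $p_j\ge\epsilon$. The limit is stochastic and satisfies $r^TP=r^T$. If $j$ is not a root, then for some $i$ one has $(P^t)_{ij}=0$ for all $t$, so $p_j=0$. $\square$

For a stacked vector $y=(y_1,\dots,y_N)$, write

$$\bar y=\sum_i p_iy_i,\qquad \mathcal D=\{y:\bar y=0\}.$$

### B. Distributed Consensus

The agents and their protocol are

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i=cK\varepsilon_i,\qquad \varepsilon_i=-\sum_j\hat L_{ij}x_j,\tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The closed-loop matrix is $A_c=I\otimes A-c\hat L\otimes BK$. We keep the standing hypotheses of [1], namely Assumption 1 and the following.

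**Assumption 2.** The powers of $A$ are bounded and its eigenvalues lie on the unit circle. The matrix $A-c\lambda BK$ is Schur for every nonzero $\lambda\in\Lambda_{\hat L}$.

**Lemma 2.** Let $F$ and $C$ be square matrices of equal size, let $M=I\otimes F-\hat L\otimes C$, and let $y(k+1)=My(k)+g(k)$. Then

$$\bar y(k+1)=F\bar y(k)+\bar g(k).\tag{2}$$

If $F-\lambda C$ is Schur for every nonzero $\lambda\in\Lambda_{\hat L}$, then $M$ is Schur on $\mathcal D$. In that case each $y_i-\bar y$ is bounded when $g$ is bounded, and tends to zero when $g=0$.

*Proof.* The identity $r^T\hat L=0$ gives (2) and the invariance of $\mathcal D$. On $\ker r^T$ one has $P^t\to0$, so $\hat L$ has no zero eigenvalue there. Triangularizing $\hat L$ on $\ker r^T$ makes $M|_{\mathcal D}$ block triangular with Schur diagonal blocks $F-\lambda C$. Finally, since $\hat L\mathbf 1=0$, the vector $w=y-\mathbf 1\otimes\bar y\in\mathcal D$ obeys $w(k+1)=Mw(k)+g(k)-\mathbf 1\otimes\bar g(k)$. $\square$

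In particular, without attack all agents approach the *desired consensus trajectory* $A^k\bar x(0)$.

## III. Attack Analysis

This section describes the attacks, decides which of them destabilize the network, and then follows their propagation.

The attacker adds $u_i^a$ to the input of agent $i$ and $x_i^a$ to its measured state. These signals are zero where there is no attack. Then (1) becomes

$$x(k+1)=A_cx(k)+(I\otimes B)f(k),\qquad f_i=u_i^a-cK\sum_j\hat L_{ij}x_j^a.\tag{3}$$

By Lemma 1, the averaged attack is

$$S=\bar f=\sum_{j\text{ root}}p_ju_j^a.\tag{4}$$

Thus sensor attacks do not contribute to $S$, even at a root.

**Assumption 3.** For some finite subset $\Omega$ of the unit circle,

$$f_i(k)=\sum_{\mu\in\Omega}\mu^kf_{i,\mu}+\rho_i(k),\qquad \sum_k\|\rho_i(k)\|<\infty.\tag{5}$$

Then $S$ has the same form, with coefficients $S_\mu=\sum_ip_if_{i,\mu}$.

**Remark 1.** Every bounded output of an autonomous linear system has the form (5). In particular, every bounded solution of $f_i(k+1)=Wf_i(k)$ does, with $\Omega\subseteq\Lambda_W$. Unbounded solutions need no separate analysis of the global state. If some $Bf_i$ is unbounded, then (3) shows that $x$ is unbounded, wherever the attack is placed. If all $Bf_i$ are bounded, projecting each $f_i$ onto $(\ker B)^\perp$ gives (5) without changing $x$.

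### A. Internal Model Principle for the Attacker

**Definition 1.** A signal of the form (5), with coefficients $s_\mu$, is *resonant* if $Bs_\mu\notin\operatorname{range}(\mu I-A)$ for some $\mu\in\Omega$. Equivalently, for some $\mu\in\Omega$ there is a row vector $v$ with

$$vA=\mu v,\qquad vBs_\mu\ne0.\tag{6}$$

**Theorem 1.** Consider the DMAS (3) under Assumptions 1–3, with any initial state.

1. If $S$ is resonant, there are $\alpha>0$ and $\beta$ such that $\|x_i(k)\|\ge\alpha k-\beta$ for every agent $i$ and all $k$.
2. If $S$ is not resonant, every agent's state is bounded.

*Proof.* Lemma 2 with $F=A$ and $C=cBK$ gives

$$x_i(k)=\bar x(k)+O(1),\tag{7}$$

$$\bar x(k+1)=A\bar x(k)+BS(k).\tag{8}$$

So it suffices to prove both parts for $\bar x$.

For part 1, take $\mu$ and $v$ as in (6). Multiplying (8) by $\mu^{-k-1}v$ and summing gives

$$\mu^{-k}v\bar x(k)=v\bar x(0)+\sum_{t=0}^{k-1}\mu^{-t-1}vBS(t)=k\,\mu^{-1}vBS_\mu+O(1),\tag{9}$$

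because every other frequency contributes a bounded geometric sum and $\bar\rho$ is summable. Since $|\mu|=1$ and $vBS_\mu\neq0$, part 1 follows.

For part 2, solve $(\mu I-A)y_\mu=BS_\mu$ for each $\mu\in\Omega$. Then $w(k)=\bar x(k)-\sum_\mu\mu^ky_\mu$ obeys $w(k+1)=Aw(k)+B\bar\rho(k)$. The powers of $A$ are bounded and $\bar\rho$ is summable, so $w$ is bounded. Hence so is $\bar x$. $\square$

The next corollary expresses the result in the terms of [1].

**Corollary 1.** Let Assumptions 1 and 2 hold, and let the $f_i$ be bounded solutions of $f_i(k+1)=Wf_i(k)$.

1. If $S\equiv0$ or $\Lambda_W\cap\Lambda_A=\emptyset$, all states are bounded. This covers every such attack that spares the actuators of the roots.
2. For each $\mu\in\Lambda_A$ there is a proper subspace of $\mathbb C^m$, depending only on $A$, $B$ and $\mu$, such that all agents diverge whenever $S_\mu$ lies outside it.
3. If $m=1$, claims (a) and (b) hold as printed.

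*Proof.* In part 1, $S$ is not resonant. For part 2, let $v$ be a left eigenvector of $A$ for $\mu$. If $vB=0$, then $v(A-c\lambda BK)=\mu v$, contrary to Assumption 2. So $\ker(vB)$ is a proper subspace with the required property. For part 3, this subspace is $\{0\}$ and $W$ is a scalar. Hence $S(k)=W^kS(0)$ is resonant exactly when $W\in\Lambda_A$ and $S(0)\ne0$. $\square$

### B. Effects of the Attack on Reachable Agents

**Definition 2.** Agent $i$ *deviates* if $\xi_i(k)=x_i(k)-A^k\bar x(0)$ does not tend to zero.

Only a persistent attack, that is, one with some $Bf_{j,\mu}\ne0$, can be expected to cause deviation wherever it is placed.

**Theorem 2.** Consider the DMAS (3) under Assumptions 1–3, with any initial state. Suppose that $s=f_{j,\mu}$ satisfies $Bs\ne0$.

1. Some agent deviates.
2. Let $f_j$ be the only nonzero attack signal. Every agent reachable from $j$ deviates if $f_j$ is resonant. The same holds if $\mu$ lies outside a finite set determined by the network, $j$ and $s$.
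3. Let $f_j$ satisfy either condition in part 2, and fix arbitrary signals $f_l$ for $l\ne j$. If $f_j$ is replaced by $\sigma f_j$, then every agent reachable from $j$ deviates, for all but at most $N$ real values of $\sigma$.

*Proof.* In parts 1 and 2 we may assume that $S$ is not resonant, since otherwise all agents diverge. Then $\xi$ is bounded by Theorem 1, and it satisfies (3). Let $y$ be a limit point of the means $\frac1k\sum_{t<k}\mu^{-t}\xi(t)$. Taking the same means in (3) gives

$$(\mu I-A_c)y=(I\otimes B)f_\mu,\qquad f_\mu=(f_{1,\mu},\dots,f_{N,\mu}).\tag{10}$$

An agent with $y_i\ne0$ deviates. The right side of (10) is nonzero, which proves part 1.

For part 2, let $i$ be reachable from $j$. First suppose that $f_j$ is resonant, and choose $\mu$, $s$ and $v$ as in (6). Since $S=p_jf_j$ is not resonant, $p_j=0$. By (8), $\xi(k)\in\mathcal D$ for all $k$, so $y\in\mathcal D$. Put $\zeta_l=c\,vBKy_l/(vBs)$. Then $r^T\zeta=0$, and multiplying each block of (10) by $v$ gives $\hat L\zeta=\mathbf e_j$. Iterating $\zeta=\mathbf e_j+P\zeta$ and using $P^t\zeta\to0$ yields

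$$\zeta_i=\sum_{t\ge0}(P^t)_{ij}>0.\tag{11}$$

Hence $y_i\ne0$.

For the second assertion, consider the rational function $Y(z)=(zI-A_c)^{-1}(\mathbf e_j\otimes Bs)$. By (10), $y=Y(\mu)$ when $\mu\notin\Lambda_{A_c}$. It suffices to show that $Y_i\not\equiv0$, since we may then exclude $\Lambda_{A_c}$ and the finitely many zeros of $Y_i$. Write

$$Y(z)=p_j\mathbf 1\otimes(zI-A)^{-1}Bs+(zI-A_c|_{\mathcal D})^{-1}\big((\mathbf e_j-p_j\mathbf 1)\otimes Bs\big).$$

By Lemma 2, the second term has no pole on the unit circle. If $p_j>0$, the first term gives $Y_i$ such a pole. If $p_j=0$, note that $A$ is diagonalizable by Assumption 2, so it has a left eigenvector $v$ with $vBs\ne0$. Let $\nu$ be its eigenvalue. Then $Y(\nu)\in\mathcal D$ solves $(\nu I-A_c)Y(\nu)=\mathbf e_j\otimes Bs$, and the computation leading to (11) gives $Y_i(\nu)\ne0$.

For part 3, suppose that a reachable agent fails to deviate for two values of $\sigma$. Subtracting the two solutions shows that it does not deviate under $f_j$ alone with $x(0)=0$. This contradicts part 2, so each agent excludes at most one value. $\square$

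## IV. The Adaptive Attack Compensator

This section applies the proof of Theorem 1 to the controller of [1, Theorem 5]. That controller runs an attack-free predictor $\hat x(k+1)=A_c\hat x(k)$ and sets

$$u_i=cK\varepsilon_i^c-d_i,\qquad d_i(k+1)=\theta cK\big(\hat\varepsilon_i(k)-\varepsilon_i^c(k)\big)+\theta d_i(k).\tag{12}$$

Here $\hat\varepsilon_i$ and $\varepsilon_i^c$ are the tracking errors in (1), computed from $\hat x$ and $x+x^a$ respectively. The consensus error is $e=x-\hat x$. Put

$$F=\begin{bmatrix}A&-B\\0&\theta I\end{bmatrix},\qquad C=c\begin{bmatrix}BK&0\\-\theta K&0\end{bmatrix}.$$

**Theorem 3.** Consider the controller (12) under Assumptions 1–3, with $x^a$ bounded and $0<\theta<1$.

1. If $S$ is resonant, $\max_i\|e_i(k)\|$ grows at least linearly.
2. Suppose that $F-\lambda C$ is Schur for every nonzero $\lambda\in\Lambda_{\hat L}$, which holds for all sufficiently small $\theta$. If $S$ is not resonant, then $e$ is bounded.

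*Proof.* The pairs $y_i=(e_i,d_i)$ obey the recursion of Lemma 2, with the bounded input $g_i=(Bf_i,\ \theta cK\sum_j\hat L_{ij}x_j^a)$. Since $\bar g=(BS,0)$, equation (2) gives $\bar d(k)=\theta^k\bar d(0)$ and

$$\bar e(k+1)=A\bar e(k)+B\big(S(k)-\theta^k\bar d(0)\big).\tag{13}$$

This is (8) with one more summable term. By the proof of Theorem 1, $\bar e$ grows at least linearly if $S$ is resonant and is bounded otherwise. Part 1 follows from $\|\bar e\|\le\max_i\|e_i\|$, and part 2 from Lemma 2. At $\theta=0$, the matrix $F-\lambda C$ is block triangular with diagonal blocks $A-c\lambda BK$ and $0$. It is therefore Schur for small $\theta$. $\square$

**Remark 2.** If $d(0)=0$, then (4) and (13) show that $\bar e$ does not depend on $\theta$, $c$ or $K$. No tuning can bring $\max_i\|e_i(k)\|$ below $\|\bar e(k)\|$.

## V. Examples

This section shows that the corrections are necessary. All edges have weight one, all initial states are zero, and only actuators are attacked.

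### A. Stability

**Example 1.** Take the graph $1\to2$ with $A=K=\operatorname{diag}(1,-1)$, $B=I$ and $c=1$. The nonzero eigenvalue of $\hat L$ is $1/2$, and $A-BK/2=A/2$ is Schur. Let $f_1(0)=(1,1)^T$ and $f_2\equiv0$, so that $S=f_1$.

For $W=-A$, the attack is IMP-based and $S(k)\neq0$ for all $k$. However, $x_1$ alternates between $0$ and $(1,1)^T$, and $x_2$ is bounded by (7). This refutes (a).

For $W=\operatorname{diag}(1,0)$, the attack is bounded and not IMP-based. However, the first coordinate of $x_1(k)$ equals $k$. This refutes (b).

### B. Propagation

**Example 2.** Take the path $1\to2\to3$ with $c=1$ and

$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&1\end{bmatrix}.$$

The matrix $A-BK/2$ has characteristic polynomial $z^2+z/2+1/2$ and is Schur. Under the single attack $f_2\equiv1$, one has $x_2\to(-1/2,1/2)^T$. Thus $Kx_2\to0$ and $x_3\to0$. This refutes (c), and shows that exceptional frequencies occur.

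**Example 3.** Take the path $1\to2\to3\to4$ with $A=B=K=c=1$, $f_2\equiv1$ and $f_3\equiv-1$. Then $x_2\to2$, while $x_3\to0$ and $x_4\to0$. So exceptional amplitudes occur as well.

### C. Compensation

**Example 4.** Take the graph $1\to2$ with $A=B=1$ and the controller (12). If $u_1^a\equiv1$, then $e_1(k)=k$ for all $c$, $K$ and $\theta$. This refutes the boundedness claim of [1, Theorem 5].

The claim of an arbitrarily small bound fails even when the root is intact. Let the only attack be $u_2^a(k)=(-1)^k$. Let $\kappa=cK/2\in(0,2)$, as Assumption 2 requires, and let $0<\theta<1$. The matrix $F-C/2$ has determinant $\theta$ and trace $1+\theta-\kappa$, so it is Schur. Substituting a solution proportional to $(-1)^k$ gives

$$|e_2(k)|\to\frac1{2-\kappa/(1+\theta)}>\frac12 .$$

## VI. Conclusion

Relative feedback keeps the agents within a bounded distance of their weighted average under bounded attacks, but it has no effect on that average. Under Assumptions 1–3, the network therefore diverges exactly when the averaged attack resonates with a single uncontrolled agent. This gives the corrected internal model principle for the attacker. It also shows that the compensator (12) cannot prevent such divergence.

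## References

[1] A. Mustafa and H. Modares, "Attack analysis and resilient control design for discrete-time distributed multi-agent systems," arXiv:1801.00870. Journal version: *IEEE Robotics and Automation Letters*, doi:10.1109/LRA.2019.2959726. The statements and numbering discussed here are those of the arXiv version.

[2] R. Moghadam and H. Modares, "Attack analysis for distributed control systems: An internal model principle approach," arXiv:1710.03856.

[3] A. Mustafa, R. Moghadam, and H. Modares, "Resilient synchronization of distributed multi-agent systems under attacks," arXiv:1807.02856.

[4] G. Barkai, L. Mirkin, and D. Zelazo, "On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture," arXiv:2210.06149.

[5] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Van Nostrand, 1960.

[6] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Transactions on Automatic Control*, vol. 49, no. 9, pp. 1465–1476, 2004.

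[7] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, vol. 49, pp. 414–423, 2013.
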